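# The Optimal Pair at the Final Time in Nonautonomous Parabolic Boundary Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the abstract linear-quadratic regulator problem of parabolic boundary control near its final time $T$. Let $\alpha<\frac12$ be the regularity exponent of the Green map, and let $\delta$ be the time regularity exponent of the state equation. The final cost is assumed to satisfy $\operatorname{Re}(P_TA(T)x\,|\,x)\le\omega\|x\|^2$, which allows $P_T=1$ for every dissipative system. If $\alpha+\delta>\frac12$, and in particular in the autonomous case, the optimal state is continuous up to $T$ and the optimal control grows at most like $\log\log\frac1{T-t}$. The same holds for the nonautonomous systems with Dirichlet control considered by Acquistapace and Terreni. Within the abstract class, both the double logarithm and the threshold $\frac12$ are sharp. If $\alpha+\delta<\frac12$, the optimal state may blow up, and bounded controls may fail to approach the minimal cost.

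## Introduction

Given complex Hilbert spaces $H$, $U$ and a vector $x\in H$, consider the problem of minimizing

$$J(u)=\int_0^T\{(M(t)y(t)|y(t))+(N(t)u(t)|u(t))\}\,dt+(P_Ty(T)|y(T)),\tag{0.1}$$

where $u\in L^2(0,T;U)$ and

$$y(t)=U(t,0)x-\int_0^tU(t,s)A(s)G(s)u(s)\,ds.\tag{0.2}$$

The operators $A(t)$ generate analytic semigroups, $U(t,s)$ is their evolution operator, and $[-A(t)]^\alpha G(t)$ is bounded for some $\alpha\in\,]0,\frac12[$. Dirichlet boundary control corresponds to $\alpha<\frac14$. A control is *admissible* when $y(T)\in H$, which is not automatic for such $\alpha$.

The autonomous theory is due to Lasiecka and Triggiani, Flandoli, Da Prato and Ichikawa, and others; see [LT1], [DI], [F2] and the books [LT2], [BDDM]. It was extended to time-dependent operators in [AFT] and by Acquistapace and Terreni in [AT2], which is our starting point. When $P_T$ does not regularize, this theory gives estimates that are singular at the final time:

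$$\|\hat u(t)\|\le c(T-t)^{\alpha-1}\|x\|,\qquad\|\hat y(t)\|\le c(T-t)^{2\alpha-1}\|x\|\tag{0.3}$$

(see [AT2, Theorem 4.3]). The usual way to remove the singularity is to assume that $P_T$ is smoothing [LT2, Chapter 1], which excludes the cost $\|y(T)\|^2$. The most recent general statement known to us, [AB, Theorem 1.10], concerns the continuity of $P(t)^{1/2}\hat y(t)$, where $P$ is the Riccati operator. It allows $\hat y$ itself to be unbounded.

We show that smoothing can be replaced by a sign condition,

$$\operatorname{Re}(P_TA(T)x\,|\,x)\le\omega\|x\|^2\qquad\forall x\in D(A(T)),\tag{0.4}$$

and we find how much time regularity this requires. With $\delta$ the exponent of Hypotheses 1.2 and 1.3 below, the results are as follows.

(i) Assume Hypotheses 1.1–1.4, (0.4) and $\alpha+\delta>\frac12$. Then there is a unique optimal control, $\hat y\in C([0,T],H)$, and
$$\|\hat u(t)\|\le c\,\ell(T-t)\|x\|,\qquad\ell(\tau):=\log\log(e^eT/\tau)$$
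(Theorem 5.1). The condition on $\alpha+\delta$ is no restriction when $A$ and $G$ are constant. It is also not needed for the Dirichlet problems of [AT2] (Theorem 8.1).

(ii) The function $\ell$ cannot be improved, even for autonomous self-adjoint systems with $P_T=1$ (Theorem 6.1).

(iii) Whenever $\alpha+\delta\le\frac12$, there are dissipative systems with $P_T=1$ whose optimal control is as large as $(T-t)^{-1/2+\varepsilon}$ along a sequence of times. If $\alpha+\delta<\frac12$, the optimal state can be unbounded too (Theorem 7.1).

(iv) The same threshold governs the Lavrentiev phenomenon [La]. If $\alpha+\delta>\frac12$, or if $\alpha+\delta=\frac12$ and $A(T)$ is dissipative, smooth controls and admissible controls give the same infimum (Theorem 2.4). If $\alpha+\delta<\frac12$, they need not (Theorem 7.1).

The proof of (i) does not use the Riccati equation. Once the coefficients are frozen at $T$, the optimality system becomes an orthogonal projection along a subspace that is invariant under a contraction semigroup. Such a projection preserves regularity up to order $\frac12$. This step combines the classical method of translations with the mechanism of Kato's theorem on fractional powers of dissipative operators [K]. The error made in freezing is of lower order when $\alpha+\delta>\frac12$. Analyticity then turns half a derivative into the double logarithm.

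Section 1 states the hypotheses, and Section 2 studies the final state. Section 3 treats the frozen problem. Sections 4 and 5 contain the integral and pointwise estimates. Sections 6 and 7 prove sharpness, and Section 8 gives applications. An estimate for the evolution operator is proved in Appendix A.

Throughout, $c$ denotes positive constants independent of $x$, and $a\wedge b=\min\{a,b\}$. We write $\Sigma^+(H)$ for the bounded nonnegative self-adjoint operators on $H$. Functions on $]0,\infty[$ are extended by zero to the negative axis, and $(S_hf)(\tau)=f(\tau-h)$.

## 1. Assumptions

**Hypothesis 1.1.** Each $A(t)$, $t\in[0,T]$, is closed and densely defined in $H$. There is a closed sector $\Sigma=\{|\arg\lambda|\le\varphi_0\}\cup\{0\}$, with $\varphi_0\in\,]\frac\pi2,\pi[$, on which $\|(\lambda-A(t))^{-1}\|\le c(1+|\lambda|)^{-1}$ uniformly in $t$.

**Hypothesis 1.2.** There are $\mu,\rho\in\,]0,1]$, with $\delta:=\mu+\rho-1\in\,]0,\frac12[$, such that
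$$\|A(t)(\lambda-A(t))^{-1}[A(t)^{-1}-A(s)^{-1}]\|\le c|t-s|^\mu(1+|\lambda|)^{-\rho}$$
for $\lambda\in\Sigma$ and $t,s\in[0,T]$. The same inequality holds for the family $A(t)^*$.

Put $\mathcal A(t)=-A(t)$ and $\mathcal A=\mathcal A(T)$. These hypotheses yield a bounded, strongly continuous evolution operator. For $s<t$ it satisfies $\partial_tU(t,s)=A(t)U(t,s)$ and $\partial_sU(t,s)^*=-A(s)^*U(t,s)^*$. Moreover, for $0\le\gamma<\eta\le1$,

$$\|\mathcal A(t)^\eta U(t,s)\mathcal A(s)^{-\gamma}\|+\|[\mathcal A(s)^*]^\eta U(t,s)^*[\mathcal A(t)^*]^{-\gamma}\|\le c(t-s)^{\gamma-\eta}.\tag{1.1}$$

See [AT1], [AFT] and [AT2, Remark 1.8 and Lemma 6.7].

**Hypothesis 1.3.** For some $\alpha\in\,]0,\frac12[$, the function $G_\alpha(t):=\mathcal A(t)^\alpha G(t)$ belongs to $C^\delta([0,T],\mathcal L(U,H))$.

**Hypothesis 1.4.** $M\in C([0,T],\Sigma^+(H))$ and $N\in C^{\delta_0}([0,T],\Sigma^+(U))$ for some $\delta_0>0$, with $N(t)\ge\nu>0$.

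**Hypothesis 1.5.** $P_T\in\Sigma^+(H)$, and (0.4) holds for some $\omega\ge0$.

**Remark 1.6.** (i) Hypotheses 1.1–1.4 are those of [AT2], except that we ask less of $M$ and $N$ and do not impose $\delta<\alpha$. If $A$ and $G$ are constant, every $\delta<\frac12$ is allowed.

(ii) In [AT2] the operator $P\mapsto A(T)^*P+PA(T)$ is denoted by $\Lambda(T)$. Its domain consists of those $P$ for which the associated form is bounded. Hypothesis 1.5 asks only that this form be bounded *above*. We do not assume the closedness condition [AT2, Hypothesis 1.7]. Without any condition on $P_T$, an optimal control may fail to exist [F1].

## 2. The Final State

The precise meaning of (0.2) is $y(t)=U(t,0)x+\int_0^tK(t,s)u(s)\,ds$, where
$$K(t,s)=W(t,s)G_\alpha(s),\qquad W(t,s)=\big([\mathcal A(s)^*]^{1-\alpha}U(t,s)^*\big)^*.$$
We have $K(t,s)=U(t,m)K(m,s)$ for $s<m<t$. Taking $m=(s+t)/2$ and using (1.1), we get

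$$\|K(t,s)\|\le c(t-s)^{\alpha-1},\qquad\|K(t+h,s)-K(t,s)\|\le c\Big(1\wedge\frac h{t-s}\Big)(t-s)^{\alpha-1}.\tag{2.1}$$

**Lemma 2.1.** *Under Hypotheses 1.1–1.3, let $u\in L^q(0,T;U)$ with $1/\alpha<q<\infty$. Then $y\in C([0,T],H)$, and $y\in C^{\alpha-1/q}([s,T],H)$ for each $s>0$.*

*Proof.* Apply Hölder's inequality to the integral term, using (2.1). For $U(t,0)x$, use strong continuity and (1.1). ∎

We now regard controls as functions of the remaining time $\tau=T-t$, equal to zero for $\tau>T$. Set
$$k(\tau)=K(T,T-\tau)1_{]0,T[}(\tau),\qquad k_0(\tau)=\mathcal A^{1-\alpha}e^{-\tau\mathcal A}G_\alpha(T),\qquad r=k-k_0,$$
$$Lu=\int_0^\infty ku\,d\tau,\qquad L_0u=\int_0^\infty k_0u\,d\tau,\qquad R=L-L_0.$$
By Hypothesis 1.1 there is $\epsilon_0>0$ such that

$$\|\mathcal A^\theta k_0^{(n)}(\tau)\|\le c\,\tau^{\alpha-1-\theta-n}e^{-\epsilon_0\tau},\qquad\theta\ge-\tfrac12,\quad n\ge0.\tag{2.2}$$

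By (1.1) and (2.2), $L$ and $L_0$ are bounded from $L^2(0,\infty;U)$ into the completion of $H$ in the norm $\|\mathcal A^{-1/2}\cdot\|$. The final state is $y(T)=U(T,0)x+Lu$. As in [AT2, (2.7)], the admissible controls are
$$D(L)=\{u\in L^2(0,T;U):Lu\in H\}.$$
The frozen operator satisfies

$$L_0S_hu=e^{-h\mathcal A}L_0u,\tag{2.3}$$

$$\|e^{-h\mathcal A}L_0u\|\le ce^{-\epsilon_0h}\int_0^\infty(h+\tau)^{\alpha-1}\|u(\tau)\|\,d\tau\le ch^{\alpha-1/2}e^{-\epsilon_0h}\|u\|_{L^2}.\tag{2.4}$$

**Definition 2.2.** Let $0<\beta<1$. The system has *property $(F_\beta)$* if, for every $\theta\in\,]-\frac12,\beta[$,
$$\|\mathcal A^\theta r(\tau)\|\le c_\theta\,\tau^{\beta-1-\theta},\qquad0<\tau<T.$$

**Proposition 2.3.** *Hypotheses 1.1–1.3 imply $(F_{\alpha+\delta})$.*

*Proof.* See Appendix A. ∎

Particular systems may have $(F_\beta)$ with $\beta>\alpha+\delta$, so we state our results in terms of $\beta$.

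**Theorem 2.4.** *Assume Hypotheses 1.1–1.3 and $(F_\beta)$. Suppose that $\beta>\frac12$, or that $\beta=\frac12$ and $A(T)$ is dissipative. Then $R$ is bounded from $L^2(0,\infty;U)$ to $H$, and $C_c^\infty(]0,T[,U)$ is dense in $D(L)$ in the graph norm. Consequently, under Hypothesis 1.4 and for any $P_T\in\Sigma^+(H)$, the infima of $J$ over these two sets coincide.*

*Proof.* If $\beta>\frac12$, then $\|r(\cdot)\|\in L^2$, so $R$ is bounded.

Let $\beta=\frac12$. Put $I_j=\,]2^{-j-1}T,2^{-j}T[$ and $v_j=\int_{I_j}ru\,d\tau$. Then $\|\mathcal A^{\pm1/4}v_j\|\le c2^{\pm j/4}\|u\|_{L^2(I_j)}$. Kato's theorem [K] states that $D(\mathcal A^\theta)=D((\mathcal A^*)^\theta)$, with equivalent norms, when $\mathcal A$ is maximal accretive and $0\le\theta<\frac12$. Thus, for $i\le j$,
$$|(v_i|v_j)|\le c\|\mathcal A^{1/4}v_i\|\,\|\mathcal A^{-1/4}v_j\|\le c2^{(i-j)/4}\|u\|_{L^2(I_i)}\|u\|_{L^2(I_j)}.$$
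Summing, and using (2.2) for $\tau>T$, we again find that $R$ is bounded.

Now let $u\in D(L)$, so that $L_0u\in H$. By (2.3), $S_hu\to u$ and $L_0S_hu\to L_0u$ as $h\to0^+$. The part of $S_hu$ lying in $]T,T+h[$ tends to zero in $L^2$, and its image under $L_0$ tends to zero in $H$. Hence $1_{]0,T[}S_hu\to u$ in the graph norm of $L$. On $L^2(h,T;U)$ this norm is equivalent to the $L^2$ norm, which gives the density. Finally, $J$ is continuous in the graph norm. ∎

## 3. The Frozen Problem

We begin with a general fact. Let $\mathcal S(h)$ be a strongly continuous contraction semigroup on a Hilbert space $\mathcal H$. For $0<\theta<1$, let $\mathcal N_\theta$ be the space defined by the norm
$$\|w\|+\sup_{h>0}h^{-\theta}\|w-\mathcal S(h)w\|.$$
Define $\mathcal N_\theta^*$ in the same way from the adjoint semigroup, and put
$$\mathcal M_\theta=\mathcal N_{\theta\wedge1/2}\cap\mathcal N^*_{\theta\wedge1/2}.$$

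**Lemma 3.1.** *Let $\Pi$ be an orthogonal projection whose kernel is invariant under $\mathcal S$, and let $\theta\ne\frac12$. Then $\Pi$ maps both $\mathcal N_\theta$ and $\mathcal N_\theta^*$ boundedly into $\mathcal M_\theta$.*

*Proof.* Let $\mathcal C$ be the generator, let $v\in D(\mathcal C)$, and put $w=\Pi v$. The range of $\Pi$ is invariant under $\mathcal S(h)^*$. Therefore
$$(w-\mathcal S(h)^*w\,|\,w)=(w-\mathcal S(h)^*w\,|\,v)=(w\,|\,v-\mathcal S(h)v).$$
Every contraction $S$ satisfies $\|w-Sw\|^2\le2\operatorname{Re}(w-Sw|w)$, and the right-hand side is the same for $S$ and $S^*$. Hence

$$\|w-\mathcal S(h)w\|^2+\|w-\mathcal S(h)^*w\|^2\le4h\|v\|\,\|\mathcal Cv\|.\tag{3.1}$$

Now let $v$ have norm one in $\mathcal N_\theta$. Set $m_j=2^j\int_0^{2^{-j}}\mathcal S(h)v\,dh$, $v_0=m_0$ and $v_j=m_j-m_{j-1}$. Then $v=\sum v_j$ and $\|v_j\|+2^{-j}\|\mathcal Cv_j\|\le c2^{-j\theta}$. By (3.1), the increments of $\Pi v$ under either semigroup are at most
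$$c\sum_{j\ge0}2^{-j\theta}\big(1\wedge(2^jh)^{1/2}\big)\le ch^{\theta\wedge1/2}.$$
This proves the assertion for $\mathcal N_\theta$. For $\mathcal N_\theta^*$, apply it to the adjoint semigroup with the projections $1$ and $1-\Pi$, and subtract. ∎

For the rest of this section assume Hypotheses 1.1–1.5. Here and in Sections 4 and 5 we give $U$ the inner product $(N(T)\cdot|\cdot)$. This preserves all the hypotheses and makes $N(T)=1$. Define

$$X=2\omega\int_0^\infty e^{-\sigma\mathcal A^*}e^{-\sigma\mathcal A}\,d\sigma,\qquad C=(P_T+X)^{1/2},\qquad Z=\overline{C(H)}.\tag{3.2}$$

Since $\operatorname{Re}(XA(T)v|v)=-\omega\|v\|^2$, inequality (0.4) shows that $\|Ce^{-h\mathcal A}v\|$ is nonincreasing in $h$. So there is a strongly continuous contraction semigroup $E(h)$ on $Z$ with

$$E(h)C=Ce^{-h\mathcal A}\ \text{ on }H,\qquad CE(h)^*=e^{-h\mathcal A^*}C\ \text{ on }Z.\tag{3.3}$$

From now on,
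$$\mathcal H=L^2(0,\infty;U)\oplus Z,\qquad\mathcal S(h)=S_h\oplus E(h).$$
Let $\mathcal G$ be the closure in $\mathcal H$ of $\{(v,CL_0v):L_0v\in H\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal G^\perp$.

**Lemma 3.2.** *The space $\mathcal G$ is invariant under $\mathcal S$ and is the graph of an operator. If $z\in Z$ and $k_0(\cdot)^*Cz\in L^2$, then $(-k_0^*Cz,z)\in\mathcal G^\perp$.*

*Proof.* Invariance follows from (2.3) and (3.3). If $(v_n,CL_0v_n)\to(0,z)$, then (2.4) gives $E(h)z=0$ for every $h>0$, so $z=0$. Finally, if $L_0v\in H$,
$$(E(h)CL_0v\,|\,z)=\int_0^\infty(v(\tau)\,|\,k_0(\tau+h)^*Cz)\,d\tau.$$
Let $h\to0^+$ and use the continuity of translations in $L^2$. ∎

The error terms in the optimality system will be small near $\tau=0$, but need not be smooth. For $0\le\theta<1$, let $\mathcal U_\theta$ be the space defined by the norm
$$\|f\|_{L^2(0,\infty;U)}+\sup_{h>0}h^{-\theta}\|f\|_{L^2(0,h;U)}.$$
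Since $S_hf=0$ on $]0,h[$, the first component of an element of $\mathcal N_\theta$ belongs to $\mathcal U_\theta$. The next lemma is an approximate converse, modulo $\mathcal G$.

**Lemma 3.3.** *If $0<\theta'<\theta<1$ and $\theta'\ne\frac12$, then $f\mapsto\Pi(f,0)$ is bounded from $\mathcal U_\theta$ to $\mathcal M_{\theta'}$.*

*Proof.* Let $f$ have norm one. Write $\theta'=\theta/(1+\varepsilon)$ and choose an integer $n\ge3/\varepsilon$. Take $\chi\in C_c^\infty(]-1,1[)$ with integral one and vanishing moments of orders $1,\dots,n-1$.

Let $f_0$ be the restriction of $f$ to $[\frac12,\infty[$, and let $f_j$, $j\ge1$, be its restriction to $[2^{-j-1},2^{-j}[$. Put
$$h_j=2^{-j(1+\varepsilon)-2},\qquad\tilde f_j=h_j^{-1}\chi(\cdot/h_j)*f_j,\qquad\tilde f=\sum_{j\ge0}\tilde f_j.$$
Each $\tilde f_j$ vanishes for $\tau<2^{-j-2}$, and
$$\|\tilde f-S_h\tilde f\|_{L^2}\le c\sum_j2^{-j\theta}(1\wedge h/h_j)\le ch^{\theta'}.$$
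Moving the convolution onto the kernel gives
$$L_0(\tilde f_j-f_j)=\int\Big[\int\chi(\sigma)k_0(\tau+h_j\sigma)\,d\sigma-k_0(\tau)\Big]f_j(\tau)\,d\tau.$$
By Taylor's formula and (2.2),
$$\|\mathcal AL_0(\tilde f_j-f_j)\|\le ch_j^n2^{j(n+2)}\le c2^{-j}.$$
Thus $v=L_0(\tilde f-f)$ belongs to $D(\mathcal A)$, and $(\tilde f-f,Cv)\in\mathcal G$. It follows that $\Pi(f,0)=\Pi(\tilde f,Cv)$. The pair $(\tilde f,Cv)$ is bounded in $\mathcal N_{\theta'}$, so Lemma 3.1 applies. ∎

## 4. Integral Estimates for the Optimal Control

In this section we assume Hypotheses 1.1–1.5 and $(F_\beta)$ with $\beta>\frac12$. For $u\in L^2(0,T;U)$ put
$$g=U(T,0)x+Ru\in H,\qquad y_T=g+L_0u.$$
If $u\in D(L)$, then $y_T=y(T)$ and
$$(P_Ty_T|y_T)=\|Cy_T\|^2-2\omega\int_0^\infty\|e^{-\sigma\mathcal A}y_T\|^2\,d\sigma.$$
By (2.4), the last integral is defined and continuous for all $u\in L^2$. The same is true of the integral in (0.1).

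The operator $CL$, with domain $D(L)$, is closable by Theorem 2.4 and Lemma 3.2. Hence $J$ extends by continuity to the domain of its closure $\overline{CL}$. For $x=0$ we have both $J(u)\ge c\|u\|^2$ and $J(u)\ge\|\overline{CL}u\|^2-c\|u\|^2$, so the quadratic part of $J$ is coercive in the graph norm.

The extended functional therefore has a unique minimizer, which we denote by $u$. We prove in Section 5 that $u\in D(L)$. Put $z=CU(T,0)x+\overline{CL}u$. Then

$$\|u\|_{L^2}+\|z\|\le c\|x\|,\qquad(u,z-Cg)\in\mathcal G.\tag{4.1}$$

By (2.4), the integral in (3.2) defines $Xy_T$, and

$$\|(\mathcal A^*)^\theta Xy_T\|\le c\|x\|,\qquad0\le\theta<\tfrac12.\tag{4.2}$$

Set
$$\zeta=Cz-Xy_T,\qquad e(\tau)=\int_{T-\tau}^TK(s,T-\tau)^*M(s)y(s)\,ds.$$
Bounded variations of $u$ give the Euler equation

$$N(T-\tau)u(\tau)+k(\tau)^*\zeta+e(\tau)=0\qquad\text{for a.e. }\tau\in\,]0,T[.\tag{4.3}$$

Extend $e$ and $(1-N)u$ by zero for $\tau>T$, and define

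$$a=-k_0^*\zeta,\qquad d=k_0^*Xy_T,\qquad f=(1-N)u-r^*\zeta-e.\tag{4.4}$$

Then (4.3) reads $u=a+f$ on $]0,\infty[$.

**Proposition 4.1.** *We have*
$$\|a-S_ha\|_{L^2}+\|u\|_{L^2(0,h;U)}\le ch^{1/2}\|x\|\qquad\forall h>0.$$
*Moreover, $\|(\mathcal A^*)^\theta\zeta\|\le c_\theta\|x\|$ for $0\le\theta<\frac12$.*

*Proof.* Take $\|x\|=1$ and set $\varsigma=\frac12\min\{\beta-\frac12,\alpha,\delta_0\}$. Suppose that, for some $\theta\in[0,\frac12[$,

$$\|u\|_{\mathcal U_\theta}+\|(\mathcal A^*)^\theta\zeta\|\le c.\tag{4.5}$$

This holds for $\theta=0$ by (4.1) and (4.2). Splitting into dyadic intervals, we deduce

$$\int_0^T(h+\tau)^{-1}\|u(\tau)\|\,d\tau\le ch^{\theta-1/2},\qquad0<h\le T.\tag{4.6}$$

*Step 1: $f\in\mathcal U_{\theta+\varsigma}$.* We have $\|1-N(T-\tau)\|\le c\tau^{\delta_0}$. Property $(F_\beta)$ with exponent $-\theta$ gives $\|r(\tau)^*\zeta\|\le c\tau^{\beta-1+\theta}$ for $\tau<T$, and $r$ decays exponentially for $\tau>T$. This handles the first two terms of $f$.

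For the third, estimate $y$ on $]T-h,T[$ by splitting the control at $\tau=2h$. Young's inequality, (2.1) and (4.6) give
$$\|y\|_{L^2(T-h,T;H)}\le c\big(h^{1/2}+h^\alpha\|u\|_{L^2(0,2h;U)}+h^{1/2}h^{\theta-1/2}\big)\le ch^\theta.$$
Another application of Young's inequality yields $\|e\|_{L^2(0,h;U)}\le ch^{\theta+\alpha}$.

*Step 2: $(0,Cg)\in\mathcal N_{\theta+\varsigma}$.* Since $\theta+\varsigma<\beta$,
$$\|\mathcal A^{\theta+\varsigma}Ru\|\le c\int_0^T\tau^{\beta-1-\theta-\varsigma}\|u(\tau)\|\,d\tau\le c\sum_{j\ge0}2^{-j(\beta-1/2-\varsigma)}<\infty.$$
Also $U(T,0)x\in D(\mathcal A)$. Thus $\|g-e^{-h\mathcal A}g\|\le ch^{\theta+\varsigma}$, and (3.3) gives the claim.

*Step 3: $(d,0)\in\mathcal N^*_{\theta+\varsigma}$.* By (2.4) and (4.6), $\|e^{-\sigma\mathcal A}y_T\|\le c\sigma^{\theta-1/2}$ for all $\sigma>0$. Therefore
$$\|d'(\tau)\|\le2\omega\int_0^\infty\|k_0'(\tau+\sigma)\|\,\|e^{-\sigma\mathcal A}y_T\|\,d\sigma\le c\tau^{\theta+\alpha-3/2}e^{-\epsilon_0\tau}.$$
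Since $0<\theta+\alpha<1$ and $d$ vanishes at infinity, integration gives $d\in L^2$ and $\|d(\cdot+h)-d\|_{L^2(0,\infty;U)}\le ch^{\theta+\alpha}$.

*Step 4: iteration.* We now know that $a-d=u-f-d$ belongs to $L^2$. It equals $-k_0^*Cz$, so $(a-d,z)\in\mathcal G^\perp$ by Lemma 3.2. Together with (4.1), this gives

$$(a,z)=(d,0)+\Pi(-f-d,\,Cg).\tag{4.7}$$

Apply Lemma 3.3 to $f$, and Lemma 3.1, with the projections $\Pi$ and $1$, to the other terms. We obtain
$$(a,z)\in\mathcal M_{\theta'}\qquad\text{for }0<\theta'<\theta+\varsigma,\quad\theta'\ne\tfrac12.$$
In particular $u=a+f\in\mathcal U_{\theta'\wedge1/2}$. By (3.3) we also have $\|Cz-e^{-h\mathcal A^*}Cz\|\le ch^{\theta'\wedge1/2}$. This places $Cz$ in the domain of every power of $\mathcal A^*$ of order less than $\theta'\wedge\frac12$ [Lu, Section 2.2].

Using (4.2), we conclude that (4.5) holds for every exponent less than $(\theta+\varsigma)\wedge\frac12$. After finitely many repetitions we have $\theta+\varsigma>\frac12$. We may then take $\theta'>\frac12$, which proves the proposition. ∎

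## 5. Regularity up to the Final Time

In the statement of our main result we return to the original time variable.

**Theorem 5.1.** *Assume Hypotheses 1.1–1.5. Suppose that $\alpha+\delta>\frac12$ or, more generally, that $(F_\beta)$ holds for some $\beta>\frac12$. Then, for each $x\in H$, the functional $J$ has a unique minimizer $\hat u$ in $D(L)$, and:*

(i) *$\displaystyle\int_{T-h}^T\|\hat u(t)\|^2dt\le ch\|x\|^2$ for $0<h\le T$;*

(ii) *$\|\hat u(t)\|\le c\,\ell(T-t)\|x\|$ for a.e. $t\in\,]0,T[$;*

(iii) *$\hat y\in C([0,T],H)\cap C^\eta([s,T],H)$ for all $s>0$ and $0<\eta<\alpha$, with norm at most $c_{s,\eta}\|x\|$.*

We need one more lemma.

**Lemma 5.2.** *Let $a\in L^2(0,\infty;U)$ satisfy $\|a-S_ha\|_{L^2}\le h^{1/2}$ for all $h>0$. Suppose that $a$ extends holomorphically to a sector about the positive axis, where $\|a(\tau)\|\le|\tau|^{\alpha-1}$. Then $\|a(\tau)\|\le c\,\ell(\tau)$ for $0<\tau\le T$, with $c$ depending only on $T$, $\alpha$ and the sector.*

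*Proof.* Write $a_I$ for the mean of $a$ over an interval $I$. The means over two adjacent intervals of equal length differ by at most $1$. Hence doubling an interval to the left changes the mean by at most $\frac12$.

Start from $I\subset\,]0,2\tau[$ and double until the length is at least $2\tau$. The left neighbour of the resulting interval lies in the negative axis, where $a=0$. Thus

$$\|a_I\|\le2+\log_2(2\tau/|I|).\tag{5.1}$$

Fix $\varepsilon<\frac12$ so that the closed disc of centre $\tau$ and radius $2\varepsilon\tau$ lies in the sector. Let $p$ be the Taylor polynomial of $a$ at $\tau$ of degree $n=\lceil2+\log_2(T/\tau)\rceil$. On $I_0=[\tau-\varepsilon\tau,\tau+\varepsilon\tau]$, Cauchy's estimates give
$$\|a-p\|\le c\tau^{\alpha-1}2^{-n}\le c.$$
Let $m=\max_{I_0}\|p\|$. Markov's inequality, applied to $\operatorname{Re}(p|v)$ for unit vectors $v$, yields $\|p'\|\le n^2m/(\varepsilon\tau)$ on $I_0$. Choose $I\subset I_0$ of length $\varepsilon\tau/(2n^2)$ containing a maximum point of $\|p\|$. Then $\|p_I\|\ge m/2$. By (5.1), $m\le c\log n\le c\,\ell(\tau)$. ∎

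*Proof of Theorem 5.1.* Let $u$ be the minimizer constructed in Section 4. The function
$$a(\tau)=-G_\alpha(T)^*(\mathcal A^*)^{1-\alpha}e^{-\tau\mathcal A^*}\zeta$$
is holomorphic in a sector, and is bounded there by $c|\tau|^{\alpha-1}\|x\|$. Proposition 4.1 and Lemma 5.2 give $\|a(\tau)\|\le c\,\ell(\tau)\|x\|$.

Since $1-\beta<\frac12$, Proposition 4.1 and $(F_\beta)$ also give $\|r(\tau)^*\zeta\|\le c\|x\|$. By (4.3),

$$\|u(\tau)\|\le c\,\ell(\tau)\|x\|+c\|e(\tau)\|.\tag{5.2}$$

If $u\in L^q$, then $y\in L^q$, and by Young's inequality $e\in L^{\tilde q}$ whenever $1/\tilde q>1/q-\alpha$. The function $\ell$ lies in every $L^q$ with $q<\infty$. Starting from $q=2$ and using (5.2) finitely many times, we obtain $\|e\|_{L^\infty}\le c\|x\|$. Hence $u$ satisfies (ii).

In particular $Lu\in H$. So $u\in D(L)$, and it is the unique minimizer in that set. Part (i) is contained in Proposition 4.1, and (iii) follows from Lemma 2.1. ∎

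**Remark 5.3.** Hypothesis 1.5 cannot be replaced by invertibility of $P_T$. Take $T=1$, $H=U=\ell^2$, $M=0$ and $N=1$. Let $\mathcal Ae_j=4^je_j$ for $j\ge0$, and let $G=\mathcal A^{-1/2}$, both independent of $t$. Put $P_T=1+(\cdot|b)b$, where $b_j=4^{-j\varepsilon}$, and choose $x$ with $e^{-\mathcal A}x=e_0$.

Set $w_j=\frac12(1-e^{-2\cdot4^j})$, $p=P_T\hat y(1)$ and $\lambda=(\hat y(1)|b)$. The Euler equation gives
$$(1+w_j)p_j=(e_0)_j+\lambda b_j,\qquad\lambda\Big(1+\sum_j\frac{w_jb_j^2}{1+w_j}\Big)=\frac1{1+w_0}.$$
Thus $\lambda\ne0$. Since $\hat u(1-\tau)=-\mathcal A^{1/2}e^{-\tau\mathcal A}p$, we get $\|\hat u(1-4^{-j})\|\ge c4^{j(1/2-\varepsilon)}$ for $j\ge1$.

## 6. Sharpness of the Double Logarithm

**Theorem 6.1.** *Let $\alpha\in\,]0,\frac12[$. There is an autonomous system satisfying Hypotheses 1.1–1.5, with $T=1$, $A=A^*\le-1$, $M=0$, $N=1$, $P_T=1$ and $U$ infinite dimensional, such that*
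$$\limsup_{\tau\to0^+}\ \frac1{\ell(\tau)}\sup_{\|x\|\le1}\|\hat u(1-\tau;x)\|>0.$$
*In particular, the optimal control is unbounded for some $x$.*

The construction uses two classical ideas: the logarithmic growth of partial sums of bounded analytic functions, and the lossless completion of a rational transfer function (Darlington synthesis).

*Proof.* Constants are independent of the large integer $n$.

*Step 1: a bounded transfer function with a large step response.* Take a real $\chi\in C_c^\infty(]-1,1[)$ with $\chi(0)=1$, and put
$$\phi(\sigma)=\sum_{j=1}^n\chi(2^j(\sigma-1)).$$
Then $\phi(1)=n$, while the Fourier transform of $\phi'$ is bounded by $\sum_j2^{-j}|\xi|\,|\hat\chi(2^{-j}\xi)|\le c$.

The function $\Phi(v)=\phi(-\log v)$ satisfies $|\Phi''|\le c4^n$ on $[0,1]$. By Jackson's theorem there is a real polynomial $p$ of degree at most $m=\lceil c4^n\rceil$, with $p(1)=0$ and $|p'-\Phi'|\le1$ on $[0,1]$. The derivatives of $p(e^{-\sigma})$ and $\phi(\sigma)$ differ by at most $1$ in $L^1(0,\infty)$.

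After dividing $p$ by a constant, we therefore have $p(e^{-1})\ge cn$, and the rational function
$$F(s)=s\int_0^\infty e^{-s\sigma}p(e^{-\sigma})\,d\sigma$$
satisfies $|F|\le1$ on the imaginary axis.

*Step 2: completion.* Write $F=F_1/D$, where $D(s)=\prod_{k=1}^m(s+k)$ and $\deg F_1\le m$. The real even polynomial $D(s)D(-s)-F_1(s)F_1(-s)$ is nonnegative on the imaginary axis. It therefore equals $F_2(s)F_2(-s)$ for a real polynomial $F_2$ of degree at most $m$. The vector $\Theta=(F_1,F_2)/D$ satisfies

$$\Theta(s)\cdot\Theta(-s)=1.\tag{6.1}$$

By partial fractions, $\Theta(s)/s$ is the Laplace transform of
$$v(\sigma)=b_0-\sum_k\xi_ke^{-k\sigma}b_k.$$
Here $b_0=\Theta(0)$ and the $b_k$ are unit vectors in $\mathbb R^2$, and $k$ runs over those indices in $\{1,\dots,m\}$ for which $\xi_k\ne0$. The first component of $v$ is $p(e^{-\sigma})$, so $|v(1)|\ge cn$.

Taking the residue of (6.1) at $s=-k$ gives $b_k\cdot\Theta(k)=0$. Equivalently,

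$$Q\xi=q,\qquad Q_{kl}=\frac{b_k\cdot b_l}{k+l},\qquad q_k=\frac{b_k\cdot b_0}k.\tag{6.2}$$

For any vector $\xi'$ we have $(Q\xi'|\xi')=\int_0^1|\sum_k\xi_k'b_kt^k|^2\,dt/t$. The coefficients of a polynomial of degree $m$ are bounded by $e^{cm}$ times its norm in $L^2(0,1)$, as one sees by expanding in Legendre polynomials. Hence $\|Q^{-1}\|\le e^{cm}$.

*Step 3: the control system.* For $\lambda>1$ and controls with values in $\mathbb C^2$, consider
$$y_0'=-y_0+b_0\cdot u,\qquad y_k'=-\lambda k\,y_k+\lambda^{1-\alpha}b_k\cdot u,\qquad y(0)=(1,0,\dots,0).$$
This system has $\|G_\alpha\|^2\le1+\sum_{k\ge1}k^{2\alpha-2}$, uniformly in $n$ and $\lambda$.

Let $z$ be the optimal final state. By the Euler equation, the minimal cost equals $e^{-1}z_0$. It is at least the minimal cost for the first equation alone, which exceeds $e^{-2}/2$. Thus $z_0\ge1/(2e)$.

The Euler equation also gives
$$\hat u(1-\tau)=-z_0\Big(e^{-\tau}b_0-\sum_k\xi_k^\lambda e^{-\lambda k\tau}b_k\Big),\qquad(\lambda^{2\alpha-1}+Q^\lambda)\xi^\lambda=q^\lambda,$$
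where
$$Q^\lambda_{kl}=b_k\cdot b_l\int_0^\lambda e^{-(k+l)\sigma}d\sigma,\qquad q_k^\lambda=b_k\cdot b_0\int_0^\lambda e^{-(k+1/\lambda)\sigma}d\sigma.$$
This linear system differs from (6.2), entry by entry, by $O(\lambda^{2\alpha-1})$. Choose $\lambda=\lambda_n=e^{c_1m}$, with $c_1$ large and independent of $n$. The bound on $Q^{-1}$ then gives $\sum_k|\xi_k^\lambda-\xi_k|\le1$. Consequently, for large $n$,
$$|\hat u(1-1/\lambda_n)|\ge z_0(|v(1)|-2)\ge cn\ge c\,\ell(1/\lambda_n).$$

The orthogonal sum of these systems has the required properties. The last assertion follows from the uniform boundedness principle. ∎

## 7. The Case $\alpha+\delta\le\frac12$

**Theorem 7.1.** *Let $\alpha,\delta>0$ with $\alpha+\delta\le\frac12$, and let $\varepsilon>0$ be small enough. There is a system satisfying Hypotheses 1.1–1.5, with $T=1$, $U=\mathbb C$, $A=A^*\le-1$ constant, $M=0$, $N=1$ and $P_T=1$, and there is $x\in H$, such that:*

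(i) *$\displaystyle\limsup_{t\to1^-}\,(1-t)^{1/2-\varepsilon}|\hat u(t)|>0$.*

*If $\alpha+\delta<\frac12$, then in addition:*

(ii) *$\displaystyle\limsup_{t\to1^-}\,(1-t)^{1/2-\alpha-\delta-\varepsilon}\|\hat y(t)\|>0$, so that $\hat y$ is unbounded;*

(iii) *$\displaystyle\min_{D(L)}J<\inf_{L^\infty(0,1)}J$.*

In the example, a linear quantity conserved by all bounded controls escapes to infinite frequency at time $T$. This resembles anomalous dissipation in dyadic models of turbulence [CFP].

*Proof.* Let $H=\ell^2$ and $\mathcal Ae_j=4^je_j$ for $j\ge0$. Choose $x$ with $e^{-\mathcal A}x=e_0$. Fix a real $\psi\in C_c^\infty(]\frac12,1[)$ with $\int\psi^2=1$. The functions $\psi_j(\tau)=2^j\psi(4^j\tau)$, $j\ge1$, are orthonormal and have disjoint supports.

Put $q=4^{1/2-\alpha-\delta}$. For parameters $\kappa>0$ and $\vartheta\in\,]0,1]$, define
$$k(\tau)=\kappa\sum_{j\ge1}q^j\psi_j(\tau)(e_j-\vartheta e_{j-1}),\qquad G_\alpha(1-\tau)=\mathcal A^{\alpha-1}e^{\tau\mathcal A}k(\tau),$$
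with $G_\alpha(1)=0$. For each $\tau$ at most two eigenvectors occur, so these formulas make sense. On the support of $\psi_j$ we have $\|G_\alpha\|\le c4^{-j\delta}$ and $\|G_\alpha'\|\le c4^{j(1-\delta)}$. Hence $G_\alpha\in C^\delta$. All the hypotheses hold, and $k$ is the kernel of $L$.

Let $u_j=\int u\psi_j\,d\tau$ and $v_j=\kappa q^ju_j$ for $j\ge1$, and put $v_0=1$. The coordinates of the final state are

$$z_j=v_j-\vartheta v_{j+1},\qquad j\ge0.\tag{7.1}$$

A component of $u$ orthogonal to all the $\psi_j$ only adds cost. Thus the optimal control has the form $\sum u_j\psi_j$, and it minimizes

$$\sum_{j\ge1}\kappa^{-2}q^{-2j}|v_j|^2+\sum_{j\ge0}|v_j-\vartheta v_{j+1}|^2.\tag{7.2}$$

*The case $\alpha+\delta=\frac12$.* Here $q=1$, and we take $\vartheta=1$. The Euler equation for (7.2) is $v_{j+1}+v_{j-1}=(2+\kappa^{-2})v_j$. Choose $\kappa$ so that $2+\kappa^{-2}=4^\varepsilon+4^{-\varepsilon}$. The only square summable solution with $v_0=1$ is $v_j=4^{-j\varepsilon}$. This gives (i).

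*The case $\alpha+\delta<\frac12$.* Let $\varepsilon<\frac12-\alpha-\delta$ and take $\vartheta=4^\varepsilon/q<1$. The vector $b=(\vartheta^j)_{j\ge0}$ belongs to $H$ and is orthogonal to every $k(\tau)$. For bounded $u$ the integral defining $Lu$ converges in $H$, so $(y(1)|b)=1$. Therefore
$$J(u)\ge\|b\|^{-2}=1-\vartheta^2\qquad\forall u\in L^\infty(0,1).$$

On the other hand, $v_j=\vartheta^{-j}$ corresponds to $u_j=\kappa^{-1}4^{-j\varepsilon}$. This control is square integrable, and its final state is zero by (7.1). So it is admissible, with cost $\kappa^{-2}\sum_{j\ge1}4^{-2j\varepsilon}$. Choose $\kappa$ so large that this cost is at most $(1-\vartheta^2)/4$. This proves (iii).

For the optimal control we then have $\|z\|\,\|b\|\le\frac12$. By (7.1),
$$|\vartheta^jv_j-1|=\Big|\sum_{i<j}\vartheta^iz_i\Big|\le\tfrac12.$$
Hence $|u_j|\ge(2\kappa)^{-1}4^{-j\varepsilon}$, which gives (i). At time $t=1-4^{-j}/2$, the $j$-th coordinate of the state is $e^{1/2}v_j$. Its modulus is at least $c4^{j(1/2-\alpha-\delta-\varepsilon)}$, which gives (ii). ∎

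**Remark 7.2.** (i) In the second case $k(\cdot)^*b=0$, although $(Lu|b)=-1$ for the control with zero final state. The example allows $\delta<\alpha$. Thus the description of the domain of $L^*$ in [AT2, (2.8)] needs an additional assumption. It is valid under the assumptions of Theorem 2.4.

(ii) The numbers $4^j$ are Dirichlet eigenvalues of $-d^2/d\xi^2$ on $]0,\pi[$. The example can therefore be realized by the heat equation, with a scalar control acting through a time-dependent profile in a space of negative order.

(iii) Theorems 6.1 and 7.1 establish sharpness within the abstract class. They make no claim about a particular boundary condition. We also leave open whether $\hat y$ can be unbounded when $\alpha+\delta=\frac12$.

## 8. Examples

Theorem 5.1 applies, with $P_T=1$, to every autonomous system satisfying Hypotheses 1.1 and 1.3 in which $A$ is dissipative. One example is the heat equation on a smooth bounded domain in $\mathbb R^3$, with zero boundary values and control at an interior point; there any $\alpha<\frac14$ is allowed.

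We now treat the nonautonomous Dirichlet problem of [AT2, Section 9]. Let $\Omega\subset\mathbb R^n$ be bounded, with boundary of class $C^2$. For a vector-valued unknown $y$, consider

$$\partial_ty=\sum_{i,j=1}^nD_i(A_{ij}D_jy)-y\ \text{ in }\Omega,\qquad y=u\ \text{ on }\partial\Omega,\qquad y(0)=x.\tag{8.1}$$

We assume that the complex matrices $A_{ij}$ satisfy, for some $\gamma>0$ and $\nu_0>0$,

$$\begin{gathered}A_{ij}\in C^{\gamma+1/2}([0,T],C(\overline\Omega))\cap C^\gamma([0,T],C^1(\overline\Omega)),\\ \operatorname{Re}\sum_{i,j}(A_{ij}\xi_j|\xi_i)\ge\nu_0\sum_i|\xi_i|^2.\end{gathered}\tag{8.2}$$

No symmetry is required. We take $H=L^2(\Omega)$ and $U=L^2(\partial\Omega)$.

**Theorem 8.1.** *Assume (8.2) and Hypothesis 1.4. Let the final cost be $\int_\Omega w^2|y(T)|^2$, where $w$ is a real Lipschitz function, for instance $w=1$. Then the conclusions of Theorem 5.1 hold for (8.1), and part (iii) holds for every $\eta<\frac14$.*

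*Proof.* We may decrease $\gamma$, and we take $\gamma<\frac12$. By [AT2, Propositions 9.1, 9.2 and Theorem 9.3], Hypotheses 1.1–1.3 hold for any $\alpha<\frac14$ with a sufficiently small $\delta$. Both $A(t)$ and $A(t)^*$ have domain $H^2\cap H_0^1$. Integration by parts gives
$$\operatorname{Re}(w^2A(T)v|v)\le-\nu_0\|wDv\|^2+c\|wDv\|\,\|v\|\le c\|v\|^2,$$
which is Hypothesis 1.5. It remains to prove $(F_\beta)$, and we do so with $\beta=\frac12+\gamma$.

By Green's formula, $G(t)^*A(t)^*$ is the conormal derivative $\mathcal B(t)$ associated with the adjoint system. Hence, for $z\in H$,
$$-r(\tau)^*z=\mathcal B(T-\tau)p(\tau)-\mathcal B(T)p_0(\tau),$$
where $p(\tau)=U(T,T-\tau)^*z$ and $p_0(\tau)=e^{-\tau\mathcal A^*}z$. We use the standard inequalities

$$\|v\|_{H^1}\le c\|v\|^{1/2}\|v\|_{H^2}^{1/2},\qquad\|Dv\|_{L^2(\partial\Omega)}\le c\|v\|^{1/4}\|v\|_{H^2}^{3/4}.\tag{8.3}$$

Together with (1.1) and elliptic regularity, they give $\|\mathcal B(s)U(t,s)^*\|\le c(t-s)^{-3/4}$.

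Fix $\theta\in\,]-\frac12,\beta[$ and suppose that $\|(\mathcal A^*)^{-\theta}z\|=1$. Then $\|p_0'(\tau)\|\le c\tau^{-\theta-1}$ and $\|p_0'(\tau)\|_{H^2}\le c\tau^{-\theta-2}$. Applying (8.3) to $p_0'$ and integrating from $\tau$ to $\infty$, we obtain
$$\|p_0\|_{H^1}\le c\tau^{-\theta-1/2},\qquad\|Dp_0\|_{L^2(\partial\Omega)}\le c\tau^{-\theta-3/4},\qquad\|p_0\|_{H^2}\le c\tau^{-\theta-1}.$$
By (8.2) it follows that
$$\|[A(T-\tau)^*-A(T)^*]p_0(\tau)\|\le c\tau^{\gamma-\theta-1/2},\qquad\|[\mathcal B(T-\tau)-\mathcal B(T)]p_0(\tau)\|\le c\tau^{\gamma-\theta-1/4}.$$
The first bound is integrable at zero because $\theta<\beta$. Duhamel's formula for $p-p_0$ now yields
$$\|\mathcal B(T-\tau)(p-p_0)(\tau)\|\le c\int_0^\tau(\tau-\sigma)^{-3/4}\sigma^{\gamma-\theta-1/2}d\sigma\le c\tau^{\gamma-\theta-1/4}.$$
Therefore $\|r(\tau)^*z\|\le c\tau^{\gamma-\theta-1/4}\le c\tau^{\beta-1-\theta}$, which is $(F_\beta)$ by duality. ∎

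For this problem, (0.3) allows the control and the state to grow like $(T-t)^{-3/4-\varepsilon}$ and $(T-t)^{-1/2-\varepsilon}$. By Theorem 8.1 the control lies in $L^q(0,T;L^2(\partial\Omega))$ for every finite $q$, and the state is Hölder continuous at $T$ with values in $L^2(\Omega)$.

## Appendix A. Freezing the Coefficients

We prove Proposition 2.3 by the methods of [AT1]. Put $\Delta(t,s)=\mathcal A(t)^{-1}-\mathcal A(s)^{-1}$. Hypothesis 1.2 and the Dunford integral give

$$\|\mathcal A(t)^{1+\eta}e^{-h\mathcal A(t)}\Delta(t,s)\|\le c|t-s|^\mu h^{\rho-1-\eta},\qquad0\le\eta\le1.\tag{A.1}$$

Up to sign, the difference of the resolvents of $A(t)$ and $A(s)$ is
$$A(t)(\lambda-A(t))^{-1}\Delta(t,s)A(s)(\lambda-A(s))^{-1}.$$
Also $\|A(s)(\lambda-A(s))^{-1}\mathcal A(s)^{-\gamma}\|\le c|\lambda|^{-\gamma}$. The Dunford integral therefore gives, for $0\le\gamma<\eta\le1$,

$$\big\|[\mathcal A(t)^\eta e^{-h\mathcal A(t)}-\mathcal A(s)^\eta e^{-h\mathcal A(s)}]\mathcal A(s)^{-\gamma}\big\|\le c|t-s|^\mu h^{\rho-1+\gamma-\eta}.\tag{A.2}$$

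Let $s<t$, $h=(t-s)/2$ and $m=s+h$. We use the identity
$$\frac d{dq}\big[e^{-(b-q)\mathcal A(p)}U(q,s)\big]=\mathcal A(p)e^{-(b-q)\mathcal A(p)}\Delta(q,p)\mathcal A(q)U(q,s).$$
First take $p=s$, $b=m$ and integrate over $]s,m[$. By (A.1) and (1.1),
$$\big\|[U(m,s)-e^{-h\mathcal A(s)}]\mathcal A(s)^{-\gamma}\big\|\le c\int_s^m(m-q)^{\rho-1}(q-s)^{\mu+\gamma-1}dq\le ch^{\delta+\gamma}.$$
Next take $p=b=t$ and integrate over $]m,t[$:
$$\big\|\mathcal A(t)^\eta[U(t,s)-e^{-h\mathcal A(t)}U(m,s)]\mathcal A(s)^{-\gamma}\big\|\le ch^{\gamma-1}\int_m^t(t-q)^{\delta-\eta}dq\le ch^{\delta+\gamma-\eta}.$$
Combining these two bounds with (A.2), we obtain

$$\big\|[\mathcal A(t)^\eta U(t,s)-\mathcal A(s)^\eta e^{-(t-s)\mathcal A(s)}]\mathcal A(s)^{-\gamma}\big\|\le c(t-s)^{\delta+\gamma-\eta}.\tag{A.3}$$

The same argument applies to the adjoint family with time reversed. Taking $\eta=1-\alpha$ and passing to adjoints, we find for $0\le\gamma<\frac12$

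$$\big\|\mathcal A(t)^{-\gamma}[W(t,s)-\mathcal A(t)^{1-\alpha}e^{-(t-s)\mathcal A(t)}]\big\|\le c(t-s)^{\alpha+\delta-1+\gamma}.\tag{A.4}$$

We claim that

$$\big\|\mathcal A^\theta[W(T,T-\tau)-\mathcal A^{1-\alpha}e^{-\tau\mathcal A}]\big\|\le c\tau^{\alpha+\delta-1-\theta},\qquad-\tfrac12<\theta<1.\tag{A.5}$$

For $\theta\le0$ this is (A.4). For $\theta>0$, put $h=\tau/2$ and $m=T-h$, and write
$$\mathcal A^\theta W(T,T-\tau)=[\mathcal A^\theta U(T,m)]\,W(m,T-\tau).$$
By (A.2)–(A.4) with $\gamma=0$, the two factors are
$$\mathcal A^\theta e^{-h\mathcal A}+O(h^{\delta-\theta})\qquad\text{and}\qquad\mathcal A^{1-\alpha}e^{-h\mathcal A}+O(h^{\delta+\alpha-1}).$$
Multiplying them proves (A.5).

Finally,
$$r(\tau)=[W(T,T-\tau)-\mathcal A^{1-\alpha}e^{-\tau\mathcal A}]G_\alpha(T-\tau)+\mathcal A^{1-\alpha}e^{-\tau\mathcal A}[G_\alpha(T-\tau)-G_\alpha(T)].$$
Since $\theta+1-\alpha>0$, estimate (A.5) and Hypothesis 1.3 give $(F_{\alpha+\delta})$. ∎
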